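# Regularization with a misspecified network: minimax rates and a polynomial-time procedure for every graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Network-constrained regression assumes that the coefficients vary smoothly over a network taken from a database. Such networks contain false edges and omit true ones. Li and Li (2008) asked how much this matters.

**Results:** We answer the question for squared estimation error, on every weighted network, in the linear model with $n$ observations, $p$ predictors and Gaussian noise of variance $\sigma^2$. Suppose that the coefficients have Laplacian energy at most $\rho$ on an unknown true network. Suppose also that the false edges, weighted by effective resistance, total at most $s$, where $4\le s\le p$. Let $R$ be Pinsker's minimax linear risk for the supplied network. The minimax error then has order $R+(\sigma^2/n)s\log(ep/s)$. This holds for orthogonal designs. It also holds in probability for well-conditioned Gaussian designs, including $p\gg n$, when the rate is below a small multiple of $\sigma^2$. The rate is attained in polynomial time by change-point fits along random spanning forests. For orthogonal designs with $\rho$ and $\sigma$ known, the factor multiplying $R$ can be made arbitrarily close to one. By contrast, under a Gaussian design with $n\le p-2$, one false edge can make the error of the network-constrained estimator unbounded, however it is tuned.

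**Conclusions:** In these settings, relative to the rate available with the true network, a false edge costs $O(\sigma^2\log p/n)$ and a missing edge costs $O(\sigma^2/n)$. The wrong edges need not be identified.

## 1 INTRODUCTION

Pathway databases are used in genomic regression because linked genes are expected to have related effects. Li and Li (2008) expressed this through the estimator that minimizes

$$\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\,\beta^TL\beta, \tag{1}$$

where $L$ is the normalized Laplacian of the network. They named sensitivity to a misspecified network as an important open problem. Later work gave high-dimensional theory for (1) and related penalties (Li and Li, 2010; Huang *et al.*, 2011; Tran *et al.*, 2022), and a test that keeps its level under misspecification (Zhao and Shojaie, 2016). These results do not say how much accuracy must be lost when the network is wrong.

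Two extreme cases are understood. If the network is correct, the coefficients lie in a known ellipsoid and spectral smoothing is minimax (Pinsker, 1980; see Sadhanala *et al.*, 2016, for grids). If the coefficients are exactly equal across every true edge, they are piecewise constant. Fan and Guan (2018) then attain the minimax denoising rate in polynomial time, with boundaries weighted by effective resistance, and Xu *et al.* (2020) treat regression.

The general case is a graph version of the Mumford–Shah model, and it does not split into these two. Consider a cycle with one false edge. A linear ramp of height one has energy about $1/p$ on the true path. After subtracting any vector with $j<p/2$ jumps, its energy on the cycle is still at least $1/\{4(j+1)\}$. Searching over sets of edges to delete takes exponential time. To our knowledge, neither the minimax rate nor an efficient optimal estimator was known for general networks.

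In this article, we obtain both. Several ingredients are known. Random spanning trees have been used for piecewise constant signals (Cesa-Bianchi *et al.*, 2013; Sharpnack *et al.*, 2013), as has depth-first ordering (Padilla *et al.*, 2018). Averaging over random forests reproduces Laplacian smoothing (Avena and Gaudillière, 2018; Pilavcı *et al.*, 2021).

We add two ideas. First, a forest drawn from the wrong network approximates the signal as well as one drawn from its correct part, after a few cuts. Second, the means of the trees, which can be far too many to estimate, may be discarded and recovered by solving a linear system.

Section 2 defines the model and the procedure. Section 3 proves matching upper and lower bounds. Section 4 applies them to network-constrained regression, and Section 5 discusses their limits.

## 2 REGULARIZATION WITH A MISSPECIFIED NETWORK

Let $y=X\beta+\omega$, where $\omega\sim N(0,\sigma^2I_n)$, $\sigma>0$ and $p\ge2$. Put $\tau=\sigma^2/n$. We consider two designs.

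- **(O)** $X^TX=nI$.
- **(G)** The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\omega$. The matrix $\Sigma$ is unknown, with eigenvalues in $[1/\kappa,\kappa]$ for a known $\kappa\ge1$.

A network assigns weights $w(u,v)\ge0$ to the pairs in $\{0,1,\dots,p\}$. The vertices $1,\dots,p$ are genes. Edges to the *ground* vertex 0 are optional. Fix positive numbers $m_1,\dots,m_p$, write $\bar\theta_v=\theta_v/\sqrt{m_v}$ and $\bar\theta_0=0$, and define the symmetric matrix $L_w$ by

$$\theta^TL_w\theta=\sum_{\{u,v\}}w(u,v)(\bar\theta_u-\bar\theta_v)^2 .$$

Taking $m_v$ to be the degree gives the normalized Laplacian, and $m_v=1$ gives the combinatorial one. We call $\theta$ *flat* on a set if $\bar\theta$ is constant there.

The effective resistance of an edge is $r_w(u,v)=\sup\{(\bar\theta_u-\bar\theta_v)^2:\theta^TL_w\theta\le1\}$. It does not increase when weights increase. Each product $w(u,v)r_w(u,v)$ is at most one, and these products sum to $\operatorname{rank}L_w\le p$.

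Throughout, $w$ is the supplied network, with at least one edge, and $w^*$ is an unknown true network. The *excess* of $w$ over $w^*$ is

$$a(w,w^*)=\sum_{w(u,v)>w^*(u,v)}\{w(u,v)-w^*(u,v)\}\,r_w(u,v).$$

It is at most the number of false or overweighted edges, and it can be much smaller. In the complete graph, for example, a false edge contributes $2/p$. Our parameter space is

$$\mathcal B(\rho,s)=\{\theta+z:\ \theta^TL_{w^*}\theta\le\rho\ \text{ and }\ a(w,w^*)+\|z\|_0\le s\ \text{ for some }w^*\}.$$

The vector $z$ allows a few genes to have arbitrary coefficients.

For a matrix $L\succeq0$ with eigenvalues $\mu_1\le\dots\le\mu_p$, set $\mu_{p+1}=\infty$ and

$$R(L,\rho)=\inf_{\nu>0}\Big\{\frac\rho\nu+\tau\sum_{j=1}^p\big(1-\sqrt{\mu_j/\nu}\big)_+^2\Big\},\qquad \tilde R(L,\rho)=\min_{k:\,\mu_{k+1}>0}\Big\{\frac{\rho}{\mu_{k+1}}+\tau k\Big\}. \tag{2}$$

Under (O), $R$ is the minimax risk of linear estimators on $\{\beta^TL\beta\le\rho\}$ (Pinsker, 1980). We have $R\le\tilde R\le4R$. For the first inequality take $\nu=\mu_{k+1}$, and for the second take $k=\#\{j:\mu_j\le\nu/4\}$. Unless otherwise indicated, $\mu_j$ refers to $L_w$.

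Finally, let $\psi(s)=s\log(ep/s)$ for $0<s\le p$, with $\psi(0)=0$ and $\psi(s)=p$ for $s>p$. This function is non-decreasing, concave and subadditive.

### 2.1 Random spanning forests

Given a rate $q>0$, join each gene $v$ to 0 by an additional *root edge* of weight $qm_v$. Draw a spanning tree of this multigraph with probability proportional to the product of its weights. Deleting the root edges leaves a forest $T$.

We use two classical facts about such spanning trees (Lyons and Peres, 2016, Chapter 4).

- *Kirchhoff's theorem.* The unit current from one vertex to another through an edge equals the expected net number of crossings of that edge by the tree path between them. In particular, an edge is present with probability equal to its weight times its effective resistance.
- *Negative association* (Feder and Mihail, 1992). If an increasing function of the edge set ignores a given edge, then conditioning on the absence of that edge does not decrease its expectation.

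For a set $S$ of network edges, let $P_S$ be the orthogonal projection onto the vectors that are flat across every edge of $S$. Put $A=I-P_T$. The *blocks* of $T$ are the gene sets of its components. The operator $A$ is the identity on the block connected to 0, and it subtracts the weighted mean on every other block.

List each block in depth-first preorder, starting the grounded component at 0. A set $B$ of gaps between consecutive genes of a block divides the blocks into segments. Let $U(B)$ be the space of vectors in the range of $A$ that are flat on every segment. Then $\dim U(B)\le|B|+1$, and $U(B)+U(B')\subseteq U(B\cup B')$.

For $M$ independent forests, we write $A_i$ and $U_i(B)$, and put $\bar A=M^{-1}\sum_iA_i$. The first part of the next lemma is the identity of Pilavcı *et al.* (2021).

**LEMMA 1.** *We have $\mathbb EA=L_w(L_w+qI)^{-1}$. For $t>0$, the inequality $\bar A\succeq\mathbb EA-tI$ fails with probability at most $p\exp(-Mt^2/8)$.*

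*Proof.* Given $T$, each ungrounded block has one root edge. It is attached at $u$ with probability proportional to $m_u$. The tree path from $v$ to 0 therefore uses the root edge at $u$ with probability $\sqrt{m_u/m_v}\,(\mathbb EP_T)_{uv}$. By Kirchhoff's theorem, this equals the current $qm_u[(L_w+qI)^{-1}]_{uv}/\sqrt{m_um_v}$. Hence $\mathbb EP_T=q(L_w+qI)^{-1}$.

The second claim is the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). It applies because the matrices $\mathbb EA-A_i$ are independent and centered, with norm at most one. ∎

**LEMMA 2.** *For $\beta\in\mathcal B(\rho,s)$, there are a random set of gaps $B^*$ and a vector $x^*\in U(B^*)$, constructed from the forest independently of the data, such that*

$$\mathbb E|B^*|\le2s,\qquad \mathbb E\|A\beta-x^*\|^2\le\rho/q .$$

*Proof.* Take $\theta$, $z$ and $w^*$ from the definition of $\mathcal B(\rho,s)$. Split every edge into parallel copies of weights $w'=\min(w,w^*)$ and $w-w'$. This does not change the law of the forest. Let $F$ be the set of second copies. Root edges only lower resistances, so Kirchhoff's theorem gives $\mathbb E|T\cap F|\le a(w,w^*)$.

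The function $T\mapsto\|\theta-P_{T\setminus F}\theta\|^2$ is increasing and ignores $F$. Condition successively on the absence of each edge of $F$. The root edges keep the graph connected, and the final law is that of a forest $T'$ drawn from $w'$. Negative association and Lemma 1 give

$$\mathbb E\|\theta-P_{T\setminus F}\theta\|^2\le\mathbb E\|\theta-P_{T'}\theta\|^2=\theta^TL_{w'}(L_{w'}+qI)^{-1}\theta\le\rho/q .$$

In preorder, the descendants of an edge form an interval. The vector $f=P_{T\setminus F}\theta+z$ is therefore flat across all but at most $2|T\cap F|+2\|z\|_0$ gaps. Let $B^*$ consist of these gaps, and take $x^*=Af$. Then $A\beta-x^*=A(\theta-P_{T\setminus F}\theta)$, and $A$ is a contraction. ∎

**LEMMA 3.** *Fix a forest and a matrix $\Omega$ with $\|\Omega\|\le1$. Let $Q_B$ be the orthogonal projection onto $U(B)$, and let $g\sim N(0,I_p)$. Then $Z=\max_B\{\|Q_B\Omega g\|^2-8\psi(|B|)\}$ satisfies $Z\ge0$ and $\mathbb EZ\le5$.*

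*Proof.* Taking $B=\emptyset$ shows that $Z\ge0$. There are at most $e^{\psi(j)}$ sets of $j$ gaps. For each of them, $\mathbb E\exp(\|Q_B\Omega g\|^2/4)\le2^{(j+1)/2}$. Since $\psi(j)\ge j$ for $j\le p$, we get $\mathbb Ee^{Z/4}\le\sqrt2\sum_{j\ge0}(\sqrt2/e)^j<3$. Now apply Jensen's inequality. ∎

### 2.2 Solution and algorithm

**Design (O).** Put $\tilde y=X^Ty/n$ and fix $0<\varepsilon\le1/4$. Let $\nu$ attain $R(L_w,\rho)$. Such a $\nu$ exists because $L_w\ne0$, and the criterion is convex and piecewise quadratic in $\nu^{-1/2}$.

1. Draw $M=\lceil64\varepsilon^{-6}\log p\rceil$ forests at rate $q=\nu/\varepsilon$.
2. For each $i$, let $(\hat B_i,\hat x_i)$ minimize $\|A_i\tilde y-x\|^2+\gamma\tau\psi(|B|)$ over all $B$ and $x\in U_i(B)$, where $\gamma=400\varepsilon^{-3}$.
3. With $Y=(1+1/\varepsilon)\bar A$ and $\phi(t)=\min\{1,(\sqrt t-\varepsilon)_+/(1-2\varepsilon)\}$, return

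$$\hat\beta=W\tilde y+\Gamma\,\frac1M\sum_i\hat x_i,\qquad W=I-\phi(Y),\quad\Gamma=\phi(Y)\bar A^{+}, \tag{3}$$

where $\bar A^+$ is the pseudo-inverse. Step 2 is a change-point fit with a penalty of the type studied by Birgé and Massart (2001).

**Design (G).** Fix $\delta\in(0,1/2)$, $s\ge1$ and $k$ with $\mu_{k+1}>0$. Let $\Pi$ project onto the first $k$ eigenvectors of $L_w$. Draw $M=\lceil128\log(5p/\delta)\rceil$ forests at rate $q=\mu_{k+1}$. If $k=p$, use forests with no edges. Put $G=\Pi+\bar A$, and return 0 unless $G\succeq I/4$.

Give tuples $x=(x_0,\dots,x_M)$ of vectors in $\mathbb R^p$ the norm $\|x\|^2=\|x_0\|^2+M^{-1}\sum_{i\ge1}\|x_i\|^2$. Define

$$\mathcal A\theta=(\Pi\theta,A_1\theta,\dots,A_M\theta),\qquad D=G^{-1}\mathcal A^*,$$

where $\mathcal A^*$ is the adjoint. Then $\mathcal A^*\mathcal A=G$, $D\mathcal A=I$, $\|\mathcal A\|^2\le2$ and $\|D\|\le2$.

Let $\mathcal M_N$ consist of the tuples with $x_0\in\operatorname{range}\Pi$ and $x_i\in U_i(B_i)$, for sets with $\sum_i|B_i|\le MN$. Take $N=\lceil10s/\delta\rceil$, $\eta=4\kappa$ and $\alpha=1/(4\eta^2)$. Starting from $\theta_0=0$, iterate

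$$x^{(t)}\in\operatorname*{argmin}_{x\in\mathcal M_N}\big\|x-\mathcal A\theta_t-\eta D^*X^T(y-X\theta_t)/n\big\|,\qquad\theta_{t+1}=(1-\alpha)\theta_t+\alpha Dx^{(t)}. \tag{4}$$

This is a damped relative of iterative thresholding for structured models and frames (Baraniuk *et al.*, 2010; Foucart, 2016).

The *tuned estimator* runs (4) on half of the sample, for every admissible $k$ and every $s\in\{1,\dots,p\}$. It uses $\lceil(2/\alpha)\log(2+\|y\|^2/\sigma^2)\rceil$ iterations, and returns the candidate with the smallest residual sum of squares on the other half.

Each step takes polynomially many arithmetic operations and symmetric eigendecompositions. A forest can be sampled edge by edge from Kirchhoff's probabilities. Dynamic programming gives the best segmentation for every number of gaps in $O(p^3)$ operations per forest. A second dynamic program allocates the $MN$ gaps in (4) among the forests.

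## 3 PROPERTIES OF THE PROPOSED PROCEDURE

No constant below depends on the network or on the numbers $m_v$.

### 3.1 Orthogonal designs

**THEOREM 1.** *Under (O), for all $\rho\ge0$, $s\ge1$ and $0<\varepsilon\le1/4$, the estimator (3) satisfies*

$$\sup_{\beta\in\mathcal B(\rho,s)}\mathbb E\|\hat\beta-\beta\|^2\le(1+C\varepsilon)R(L_w,\rho)+C\varepsilon^{-4}\tau\psi(s),$$

*where $C$ is absolute. The estimator uses $\rho$ and $\sigma$, but not $s$.*

*Proof.* Write $\tilde y=\beta+\sqrt\tau g$ and $K=(1+1/\varepsilon)(1-2\varepsilon)^{-2}$, so that $1/\varepsilon\le K\le5/\varepsilon$. We have $\phi(t)\le\sqrt t/(1-2\varepsilon)$, and $\phi$ vanishes on $[0,\varepsilon^2]$. Hence

$$W+\Gamma\bar A=I,\qquad\Gamma\bar A\Gamma\preceq KI,\qquad\|\Gamma\|\le K/\varepsilon .$$

By the Cauchy–Schwarz inequality, the middle relation gives $\|\Gamma M^{-1}\sum_iv_i\|^2\le KM^{-1}\sum_i\|v_i\|^2$ whenever $v_i\in\operatorname{range}A_i$. With $b_i=A_i\beta$, we have $\hat\beta-\beta=\sqrt\tau Wg+\Gamma M^{-1}\sum_i(\hat x_i-b_i)$. Therefore

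$$\|\hat\beta-\beta\|^2\le\tau\|Wg\|^2+\frac1M\sum_i\Big\{K\|\hat x_i-b_i\|^2+2\sqrt\tau\langle\Gamma Wg,\hat x_i-b_i\rangle\Big\}. \tag{5}$$

*The variance term.* The eigenvalues of $\mathbb EY$ are $(1+\varepsilon)\mu_j/(\varepsilon\mu_j+\nu)\ge\min(1,\mu_j/\nu)$. By Lemma 1 with $t=\varepsilon^3/2$, we have $Y\succeq\mathbb EY-\varepsilon^2I$ except with probability $1/p$. On that event, the square root of the $j$th eigenvalue of $Y$ is at least $\min(1,\sqrt{\mu_j/\nu})-\varepsilon$. The corresponding eigenvalue of $W$ is then at most $(1-\sqrt{\mu_j/\nu})_+/(1-2\varepsilon)$. Since $0\preceq W\preceq I$ always holds,

$$\mathbb E\|Wg\|^2\le(1-2\varepsilon)^{-2}\sum_j\big(1-\sqrt{\mu_j/\nu}\big)_+^2+1. \tag{6}$$

*The forest terms.* Fix $i$ and drop the subscript. Take $B^*$ and $x^*$ from Lemma 2. Put $\xi=\|x^*-b\|$, $v=\hat x-x^*$, $\hat\psi=\psi(|\hat B|)$ and $\psi^*=\psi(|B^*|)$. The term $\langle\Gamma Wg,x^*-b\rangle$ has mean zero, so it suffices to bound

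$$J=K\|\hat x-b\|^2+2\sqrt\tau\langle\Gamma Wg,v\rangle .$$

The definition of $\hat x$ gives

$$\|\hat x-b\|^2\le\xi^2+2\sqrt\tau\langle g,v\rangle+\gamma\tau(\psi^*-\hat\psi).$$

Multiply this by $K+2$ and use $\|v\|^2\le2\|\hat x-b\|^2+2\xi^2$. With $\Omega=(K+2)I+\Gamma W$, we obtain

$$J\le(K+4)\xi^2+(K+2)\gamma\tau(\psi^*-\hat\psi)+2\sqrt\tau\langle\Omega g,v\rangle-\|v\|^2 .$$

Here $\|\Omega\|\le7\varepsilon^{-2}$ and $v\in U(\hat B\cup B^*)$. Apply Lemma 3 to $\varepsilon^2\Omega/7$, conditionally on the forests. The last two terms are then at most

$$\tau\|Q_{\hat B\cup B^*}\Omega g\|^2\le49\varepsilon^{-4}\tau(Z+8\hat\psi+8\psi^*).$$

Since $(K+2)\gamma\ge400\varepsilon^{-4}$, the total coefficient of $\hat\psi$ is negative. Lemma 2 gives $\mathbb E\xi^2\le\varepsilon\rho/\nu$ and, by concavity, $\mathbb E\psi^*\le2\psi(s)$. As $\psi(s)\ge1$,

$$\mathbb EJ\le(1+C\varepsilon)\rho/\nu+C\varepsilon^{-4}\tau\psi(s).$$

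Combining this with (5) and (6) proves the theorem. ∎

### 3.2 Gaussian designs

**THEOREM 2.** *Under (G), there is a constant $C=C(\kappa,\delta)$ such that the following hold for every $\rho\ge0$, $s\ge1$ and $\beta\in\mathcal B(\rho,s)$.*

*(i) If $\mu_{k+1}>0$ and $n\ge C\{k+\psi(s)\}$, then with probability at least $1-\delta$, all iterates of (4) satisfy*

$$\|\theta_t-\beta\|^2\le C\Big\{\frac{\rho}{\mu_{k+1}}+\tau k+\tau\psi(s)+e^{-\alpha t/2}\|\beta\|^2\Big\}.$$

*(ii) If $R(L_w,\rho)+\tau\psi(s)\le\sigma^2/C$, then with probability at least $1-2\delta$, the tuned estimator has squared error at most $C\{R(L_w,\rho)+\tau\psi(s)\}$. It uses neither $\rho$ nor $s$.*

*Proof. Step 1: the forests.* We have $\mathbb EG\succeq I/2$, so Lemma 1 gives $G\succeq I/4$ except with probability $\delta/5$. Form $x^*=(\Pi\beta,x_1^*,\dots,x_M^*)$ from Lemma 2. By Markov's inequality, except with further probability $2\delta/5$,

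$$x^*\in\mathcal M_N,\qquad\xi^2:=\|\mathcal A\beta-x^*\|^2\le5\rho/(\delta\mu_{k+1}).$$

Condition on such forests and on $x^*$. Put $\theta^*=Dx^*$ and $h=\beta-\theta^*$, so that $\|h\|\le2\xi$.

*Step 2: the design and the noise.* Let $\mathcal K$ be the convex hull of $\{Dx:x\in\mathcal M_{2N},\ \|x\|\le1\}$. It is symmetric and has radius at most 2. Write $\|\cdot\|_{\mathcal K}$ for its gauge and $\|\zeta\|_\circ=\sup_{v\in\mathcal K}\langle\zeta,v\rangle$.

Apply Lemma 3 to each forest, with $\Omega=G^{-1}\Sigma^{1/2}/(4\sqrt\kappa)$. The Cauchy–Schwarz inequality and the concavity of $\psi$ give

$$\mathbb E\|\Sigma^{1/2}g\|_\circ^2\le16\kappa\{k+5+8\psi(2N)\}\le C\{k+\psi(s)\}. \tag{7}$$

Let $\mathcal K_1$ be the convex hull of $\mathcal K$ and, if $h\ne0$, the points $\pm h/\|h\|$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that

$$\mathbb E\sup_{v\in\mathcal K_1}\big|\,\|Xv\|-\sqrt n\,\|\Sigma^{1/2}v\|\,\big|\le C\,\mathbb E\sup_{v\in\mathcal K_1}|\langle\Sigma^{1/2}g,v\rangle| .$$

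Put $\hat\Sigma=X^TX/n$. By (7), Markov's inequality and polarization, the assumed sample size ensures that, except with probability $\delta/5$,

$$\sup_{v,v'\in\mathcal K_1}|v^T(\hat\Sigma-\Sigma)v'|\le1/(10\eta). \tag{8}$$

In particular, $\|\hat\Sigma h\|_\circ\le C\xi$. The vector $X^T\omega$ has the law of $\|\omega\|\Sigma^{1/2}g$, with $g$ independent of $\omega$. Hence, by (7) and except with further probability $\delta/5$,

$$\zeta_0^2:=\|\hat\Sigma h+X^T\omega/n\|_\circ^2\le C\{\xi^2+\tau k+\tau\psi(s)\}. \tag{9}$$

*Step 3: contraction.* Put $d_t=\theta^*-\theta_t$ and $\|d\|_\Sigma^2=d^T\Sigma d$. Write $X^T(y-X\theta_t)/n=\Sigma d_t+\zeta$. By (8),

$$\|\zeta\|_\circ\le\|d_t\|_{\mathcal K}/(10\eta)+\zeta_0. \tag{10}$$

Let $u=x^{(t)}-\mathcal A\theta_t$ and $u^*=x^*-\mathcal A\theta_t$. Then $Du^*=d_t$ and $u-u^*\in\mathcal M_{2N}$. Since $\mathcal AD$ is the orthogonal projection onto the range of $\mathcal A$,

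$$2\|u^*\|^2\le2\|\mathcal Ad_t\|^2+2\xi^2\le\eta\|d_t\|_\Sigma^2+2\xi^2. \tag{11}$$

Comparing $x^{(t)}$ with $x^*$ in (4) gives

$$\|u\|^2-\|u^*\|^2\le2\eta\langle\Sigma d_t,Du-d_t\rangle+2\eta\|\zeta\|_\circ(\|u\|+\|u^*\|).$$

The last term is at most $\|u\|^2/2+\|u^*\|^2+3\eta^2\|\zeta\|_\circ^2$. With (11), this yields

$$2\eta\langle\Sigma d_t,Du\rangle\ge\tfrac12\|u\|^2+\eta\|d_t\|_\Sigma^2-2\xi^2-3\eta^2\|\zeta\|_\circ^2 .$$

Now $d_{t+1}=d_t-\alpha Du$ and $\|Du\|_\Sigma^2\le\eta\|u\|^2$. The choice of $\alpha$ therefore gives

$$\|d_{t+1}\|_\Sigma^2\le(1-\alpha)\|d_t\|_\Sigma^2-\frac{\alpha}{4\eta}\|u\|^2+\frac{2\alpha}{\eta}\xi^2+3\alpha\eta\|\zeta\|_\circ^2 .$$

We also have $d_{t+1}=(1-\alpha)d_t+\alpha D(u^*-u)$. By convexity and (11),

$$\|d_{t+1}\|_{\mathcal K}^2\le(1-\alpha)\|d_t\|_{\mathcal K}^2+\alpha\big(2\|u\|^2+\eta\|d_t\|_\Sigma^2+2\xi^2\big).$$

Set $\Phi_t=\|d_t\|_\Sigma^2+\|d_t\|_{\mathcal K}^2/(8\eta)$. The terms in $\|u\|^2$ cancel, and (10) gives

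$$\Phi_{t+1}\le(1-\alpha/2)\Phi_t+\alpha(\xi^2+6\eta\zeta_0^2).$$

Since $d_0=Dx^*$, we have $\Phi_0\le C\|x^*\|^2\le C(\|\beta\|^2+\xi^2)$. Part (i) follows from (9) and $\|\theta_t-\beta\|^2\le2\kappa\Phi_t+8\xi^2$.

*Step 4: tuning.* We may assume that $s\le p$, because $\mathcal B(\rho,p)=\mathbb R^p$. Apply part (i) to the first half of the sample, with $\lceil s\rceil$ and the $k$ that attains $\tilde R\le4R$. Except with probability $\delta/2$, we have $\|y\|^2\ge n\|\beta\|^2/(2\kappa)$, and then the last term in (i) is $O(\tau)$. Thus one candidate has the required error.

Let $(X',\omega')$ belong to the second half. There are at most $p(p+1)$ candidates $\theta$, and the hypothesis implies $n\ge C\log p$. By a union bound, except with probability $\delta/2$, every candidate satisfies

$$\|X'(\theta-\beta)\|^2\asymp n\|\theta-\beta\|^2,\qquad|\langle\omega',X'(\theta-\beta)\rangle|\le c_p\|X'(\theta-\beta)\|,$$

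where $c_p=C\sigma\sqrt{\log p}$. For the selected candidate, $\|X'(\theta-\beta)\|$ then exceeds its minimum over the candidates by at most $2c_p$. Since $\log p\le\psi(s)$, part (ii) follows. ∎

### 3.3 A matching lower bound

**THEOREM 3.** *Assume (G), or (O) with $\kappa=1$. There is a constant $c=c(\kappa)>0$ such that, for every network, every $\rho\ge0$, every $4\le s\le p$ and every estimator,*

$$\sup_{\beta\in\mathcal B(\rho,s)}\mathbb P\big[\|\hat\beta-\beta\|^2\ge c\{R(L_w,\rho)+\tau\psi(s)\}\big]\ge1/7 .$$

*This remains true if $z=0$ is imposed in the definition of $\mathcal B(\rho,s)$.*

*Proof.* It suffices to treat the two terms separately. The Kullback–Leibler divergence between the laws at $\beta$ and $\beta'$ is at most $\kappa\|\beta-\beta'\|^2/(2\tau)$. We use twice the fact that a random proportion with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$.

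*The smooth term.* Suppose that $\tilde R>0$, and put $j=\lceil\tilde R/(2\tau)\rceil\le p$. Either $\mu_j=0$, or taking $k=j-1$ in (2) gives $\rho/\mu_j\ge\tilde R/2$. Give the first $j$ eigenvectors coefficients $\pm\{\tilde R/(8\kappa j)\}^{1/2}$, with independent random signs. All these vectors satisfy $\beta^TL_w\beta\le\rho$.

Changing one sign gives divergence at most $1/2$, and hence total variation distance at most $1/2$. Each sign is therefore misjudged with probability at least $1/4$. With probability at least $1/7$, the squared error is at least $\tilde R/(64\kappa)$.

*The network term.* For a gene $v$, let $\ell_v=\sum_uw(u,v)r_w(u,v)$, summed over its edges. Since $\sum_v\ell_v\le2p$, at least $p/2$ genes have $\ell_v\le4$. Put $j=\lfloor s/4\rfloor$. Deleting all edges at any $j$ of these genes gives a network $w^*$ with $a(w,w^*)\le s$. Every vector supported on those $j$ genes has zero energy on $w^*$.

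From the eligible genes, form $j$ disjoint groups of size $l=\lfloor p/(2j)\rfloor\ge2$. Independently in each group, give one random gene the coefficient $\pm b$ with a random sign, where $b^2=\tau\log(2l)/(8\kappa)$. Given the other groups, the $2l$ choices have pairwise divergence at most $\log(2l)/4$. By Fano's inequality, the choice is misidentified with probability at least $1/4$.

When the choice nearest to $\hat\beta$ is wrong, the squared error in that group is at least $b^2/2$. With probability at least $1/7$, the total is therefore at least $jb^2/16$. This has order $\tau\psi(s)$, because $j\ge s/8$ and $2l\ge2p/s$. ∎

If every gene has at most $\Delta$ edges, this construction uses at most $\Delta j$ false edges. On networks of bounded degree, the logarithm is therefore needed even when false edges are simply counted.

## 4 APPLICATION TO NETWORK-CONSTRAINED REGRESSION

The bounds above involve the spectrum of the supplied network. The next result compares them with what is possible when the true network is known, and it accounts for missing edges.

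**COROLLARY 1.** *Consider either of the following situations.*

*(a) The network $w^*$ is arbitrary and $L^*=L_{w^*}$. Put $H=\psi\{1+a(w,w^*)\}+a(w^*,w)$.*

*(b) The networks have no ground edges and differ on at most $j\ge1$ pairs. The matrices $L_w$ and $L^*$ are their normalized Laplacians, each formed with its own degrees, using $m_v=1$ at isolated genes. Put $H=\psi(j)$.*

*Suppose that $\beta^TL^*\beta\le\rho$. Under (O), the estimator (3) has risk at most*

$$(1+C\varepsilon)R(L^*,\rho)+C\varepsilon^{-4}\tau H .$$

*Under (G), if $R(L^*,\rho)+\tau H\le\sigma^2/C$, the tuned estimator has squared error at most $C\{R(L^*,\rho)+\tau H\}$ with probability at least $1-2\delta$, where $C=C(\kappa,\delta)$.*

*Proof.* (a) Let $\Lambda$ be the Laplacian of $(w^*-w)_+$, and put $b=a(w^*,w)$. Then $L_w\succeq L^*-\Lambda$. Since $\Lambda\preceq L^*$, we can write $\Lambda=(L^*)^{1/2}S(L^*)^{1/2}$ with $S\succeq0$ and $\operatorname{tr}S=b$. At most $b/\varepsilon$ eigenvalues of $S$ exceed $\varepsilon$. Hence $L_w\succeq(1-\varepsilon)L^*$ on a subspace of codimension $l\le b/\varepsilon$.

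By interlacing, $\mu_{i+l}(L_w)\ge(1-\varepsilon)\mu_i(L^*)$. Replacing $\nu$ by $(1-\varepsilon)\nu$ in (2) gives

$$R(L_w,\rho)\le(1-\varepsilon)^{-1}R(L^*,\rho)+\tau b/\varepsilon .$$

Now apply Theorem 1, or Theorem 2 with $\varepsilon=1/4$.

(b) Let $m$ and $m^*$ be the two normalizations, and set $\theta_v=\beta_v\sqrt{m_v/m_v^*}$. Then $\theta^TL_{w^*}\theta=\beta^TL^*\beta$, and $\beta-\theta$ is supported on the endpoints of the changed pairs. Thus $\beta\in\mathcal B(\rho,3j)$. The two quadratic forms agree on vectors that vanish at those endpoints. Interlacing gives $R(L_w,\rho)\le R(L^*,\rho)+\tau\min(2j,p)$, and the theorems apply. ∎

Under (O), if $\tau H=o\{R(L^*,\rho)\}$, we may let $\varepsilon$ tend to zero slowly. The risk is then at most $\{1+o(1)\}R(L^*,\rho)$, so even Pinsker's constant for the true network is retained.

The estimator (1) behaves very differently.

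**PROPOSITION 1.** *Assume (G) with $n\le p-2$, and let $w$ have no ground edges. Let $b$ have positive entries and satisfy $L_wb\ne0$, and take $\beta=tb$. Let $\hat\beta_{\lambda_1,\lambda_2}$ be any minimizer of (1) with $L=L_w$. Then, almost surely,*

$$\inf_{(\lambda_1,\lambda_2)\ne(0,0)}\|\hat\beta_{\lambda_1,\lambda_2}-\beta\|\to\infty\qquad\text{as }t\to\infty .$$

*Proof.* The vector $L_wb$ is orthogonal to $(\sqrt{m_v})_v$, whereas $\mathbf 1$ is not, so the two span a plane. Almost surely, this plane meets the row space of $X$ only at zero.

Suppose that the error stays bounded along a sequence $t\to\infty$. Then $\hat\beta$ is eventually positive, and

$$2X^T(y-X\hat\beta)=\lambda_1\mathbf 1+2\lambda_2L_w\hat\beta .$$

Since $L_w\hat\beta/t\to L_wb$, the right side is eventually non-zero. After normalization, it has a limit point that is a unit vector in the plane. That vector also lies in the row space of $X$, which is a contradiction. ∎

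For example, let $w$ consist of two connected pathways joined by one false edge. Take $\bar b=1$ on one pathway and $\bar b=2$ on the other. Proposition 1 applies, yet $tb\in\mathcal B(0,1)$ for every $t$. Theorem 2 gives error $O_P(\sigma^2\log p/n)$, uniformly in $t$, once $n\ge C\log p$.

Sparsity can be treated as another kind of false edge. Suppose that $\beta$ is supported on $S$ and that $\beta^TL_{w^*}\beta\le\rho$. Add ground edges of weight $\nu m_v$ at every gene of $w$, and at the genes outside $S$ in $w^*$. The energy of $\beta$ is unchanged, and the excess is at most

$$s=1+a(w,w^*)+\sum_{v\in S}\big[\nu(L_w+\nu I)^{-1}\big]_{vv}.$$

When $n\ge C\psi(s)$, Theorem 2(i) with $k=0$ gives error of order $\rho/\nu+\tau\psi(s)$. The sum never exceeds $|S|$. In the first simulation model of Li and Li (2008), $\rho=0$ and the sum tends to 4 as $\nu\to0$. It counts the four active modules rather than their 44 genes.

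## 5 DISCUSSION

We have determined the minimax cost of false edges in Laplacian smoothing, up to constants, on every network. The cost is additive, it is governed by effective resistance, and it can be attained in polynomial time. It does not depend on the size of the jumps across false edges, which is what defeats the quadratic penalty in (1).

The results have limits. They assume Gaussian noise and either an orthogonal or a well-conditioned Gaussian design. The leading constant one is proved only for orthogonal designs with known $\rho$ and $\sigma$. The lower bound requires $s\ge4$. The theorems concern estimation, and they do not assert recovery of the support or of the false edges. The numerical constants were chosen to keep the proofs short, and we have not evaluated the procedure on data. Strongly collinear designs and binary or survival responses remain to be studied.
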